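# Which Stopping Rules Make the Predictions of Incremental Iterative Regularization Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopping makes the incremental gradient method for least squares consistent in risk. We ask which stopping rules also make its predictions converge, almost surely, at almost every test point and for every distribution. For the Gaussian kernel in dimension at least two we give a necessary and sufficient condition: up to bounded factors, the numbers of epochs used by the rule must form finitely many sequences growing like towers of exponentials. This excludes every a priori rule of polynomial growth. We then show that a data-driven comparison with one stored iterate restores convergence for every distribution, while keeping the rates of polynomial rules under source conditions.

## 1 Introduction

In iterative regularization, the running time of an optimization method controls the complexity of the estimator. Rosasco and Villa [14] developed this idea for the incremental gradient method. They showed that the risk converges almost surely whenever the number of epochs $t^*(n)$ tends to infinity slowly enough with the sample size $n$. When the risk has a minimizer, the iterates converge too. Later work on multiple passes has mostly concerned rates for the risk [10, 11].

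Between the risk and the iterates lies the prediction at a test point. Suppose that the point is kept fixed and the model is retrained as the sample grows. Does the prediction settle? If the iterates converge, it does. For the Gaussian kernel, however, a minimizer exists only if the regression function agrees almost everywhere with an entire function. Convergence of the risk does not decide the matter, since a small set of bad predictions can move with $n$ and visit each point infinitely often.

For local averaging estimators this is the classical problem of strong universal pointwise consistency, and it has positive answers [3], [7, Chapter 25]. For kernel least squares, the results we know give uniform convergence under smoothness assumptions on the target [5, 19]. Vazquez and Bect [17] discuss pointwise consistency of noise-free kernel interpolation.

In this paper we make no smoothness assumption, and find that the answer depends on the stopping rule through the *set of values* it takes. Predictions converge for every distribution exactly when this set meets boundedly many dyadic scales between $t$ and $e^t$. Hence slowing a rule down does not help, and neither does doubling or squaring the number of epochs at each change. Exponentiating it does. Such rules cannot keep up the polynomial growth used to obtain learning rates, but we show that a simple data-driven rule achieves both goals.

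Section 2 fixes the setting. Section 3 states and discusses the results and outlines their proofs. Appendix A contains examples and Appendix B the complete proofs.

**Notation.** We write $\mathbb N^*=\{1,2,\dots\}$, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. A *dyadic interval* is an interval $[2^j,2^{j+1}[$ with $j\ge0$ an integer. A set is *residual* if it contains a countable intersection of dense open sets.

## 2 Setting and Assumptions

We use the kernel instance of the setting of [14]. Let $\Xi\subset\mathbb R^d$ be a compact cube and let
$$K(\xi,\xi')=e^{-|\xi-\xi'|^2/2}.$$
Any other fixed bandwidth is obtained by rescaling $\Xi$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R^d$, and let $\Phi(\xi)=K(\xi,\cdot)$.

The observations $(\xi_i,y_i)_{i\ge1}$ are independent with law $\rho$ on $\Xi\times\mathbb R$, and $x_i=\Phi(\xi_i)$. We denote by $\mu$ the marginal of $\rho$ on $\Xi$, by $f_\rho$ the regression function, and by $\mathcal E(w)=\int(w(\xi)-y)^2d\rho$ the risk.

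**Assumption 1.** There is $M\in\,]0,+\infty[$ such that $|y|\le M$ almost surely.

Let $S\colon\mathcal H\to L^2(\mu)$ be the restriction map, and set $T=S^*S$ and $L=SS^*$. All three have norm at most one. Since $\mathcal H$ is dense in $C(\Xi)$, the excess risk of $w$ is $\|Sw-f_\rho\|_\mu^2$.

### 2.1 Incremental Iteration and Stopping Rules

Fix $\gamma\in\,]0,1]$. Given the first $n$ observations, start from $\hat w_0=0$ and obtain $\hat w_{t+1}=\hat u^n_t$ from
$$\hat u^0_t=\hat w_t,\qquad \hat u^i_t=\hat u^{i-1}_t-\frac\gamma n\big(\langle\hat u^{i-1}_t,x_i\rangle_{\mathcal H}-y_i\big)x_i,\quad i=1,\dots,n. \tag{1}$$
The dependence of $\hat w_t$ on $n$ is left implicit.

**Assumption 2.** The stopping rule $t^*\colon\mathbb N^*\to\mathbb N^*$ is deterministic, and
$$t^*(n)\to+\infty,\qquad \frac{t^*(n)^2\log n}{n}\to0 .$$

This covers the consistent rules of [14, Theorem 3.1] and the rules in the finite sample bounds of that paper. By Lemma B.1 below, the excess risk tends to zero almost surely under Assumptions 1 and 2.

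We call a rule $t^*$, possibly data-driven, **pointwise consistent** if, for every $\rho$ satisfying Assumption 1, almost surely
$$\hat w_{t^*(n)}(\xi)\to f_\rho(\xi)\qquad\text{for $\mu$-almost every }\xi .$$
We call a set $\mathcal T\subset\mathbb N^*$ **sparse** if there is $B\in\mathbb N^*$ such that
$$(\forall t\ge1)\qquad \mathcal T\cap[t,e^t]\ \text{ meets at most $B$ dyadic intervals.} \tag{2}$$

## 3 Early stopping and convergence of the predictions

We first characterize the pointwise consistent a priori rules, and then turn to a data-driven one. Let $\mathcal M$ be the space of probability measures on $\Xi$, with the weak topology.

**Theorem 3.1.** *Let $t^*$ satisfy Assumption 2 and let $\mathcal T=\{t^*(n):n\in\mathbb N^*\}$.*

1. *If $\mathcal T$ is sparse, then $t^*$ is pointwise consistent.*
2. *If $\mathcal T$ is not sparse and $d\ge2$, there is a residual set of pairs $(\mu,f)\in\mathcal M\times C(\Xi)$ with the following property. For every $\rho$ satisfying Assumption 1 with marginal $\mu$ and regression function $f$, almost surely*
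$$\limsup_{n}\hat w_{t^*(n)}(\xi)=+\infty\quad\text{and}\quad\liminf_{n}\hat w_{t^*(n)}(\xi)=-\infty\qquad\text{for $\mu$-almost every }\xi .$$

*In particular, for $d\ge2$ the rule is pointwise consistent if and only if its range is sparse.*

The rules used in [14] to obtain rates have the form $\lceil n^\alpha\rceil$. No rounding of such a rule is pointwise consistent if it keeps polynomial growth.

**Corollary 3.2.** *Let $d\ge2$ and let $t^*$ satisfy Assumption 2. If $t^*(n)\ge n^c$ for some $c>0$ and all large $n$, then $t^*$ is not pointwise consistent.*

The obstruction disappears once the rule can look at the data. Define checkpoints $m_1=2$ and $m_{j+1}=2^{m_j}$. Given a rule $t^*\ge2$, let $m(n)$ be the largest checkpoint not exceeding $t^*(n)$, and set
$$\hat t(n)=\begin{cases}t^*(n)&\text{if }\ \displaystyle\frac1n\sum_{i=1}^n\big(\hat w_{t^*(n)}(\xi_i)-\hat w_{m(n)}(\xi_i)\big)^2\le\big(\log_2m(n)\big)^{-4},\\[2mm] m(n)&\text{otherwise.}\end{cases} \tag{3}$$
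This costs one stored iterate and one more pass over the inputs.

**Theorem 3.3 (A checkpoint restores convergence).** *Let $d\ge1$. Let $t^*\ge2$ satisfy Assumption 2, with $t^*(n)=O(n^\alpha)$ for some $\alpha<1/2$.*

1. *The rule $\hat t$ is pointwise consistent.*
2. *If Assumption 1 holds and $f_\rho=L^rg$ for some $r>0$ and $g\in L^2(\mu)$, then almost surely $\hat t(n)=t^*(n)$ for all large $n$.*

Thus, for each distribution satisfying a source condition, $\hat t$ has the same almost sure and in-probability rates as $t^*$.

### 3.1 Discussion

The window $[t,e^t]$ reflects two length scales. A function learned in $t$ epochs is nearly constant at distances much smaller than $t^{-1/2}$. On the other hand, details are guaranteed to be learned only down to distances given by a negative power of $\log t$. Between the two scales, the distribution decides what is learned and when. If $t$ is exponentiated between successive values of the rule, these ranges essentially stop overlapping and the predictions follow a martingale. Otherwise, we show that points of vanishing total mass can be placed so as to schedule the learning at the times the rule will visit.

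Several ingredients are borrowed. The comparison with a population iteration in the norm of $\mathcal H$ is from [14]. The square function argument is Stein's [15], and comparison with martingales is standard in ergodic theory [8]. That operator averages can diverge like general orthogonal series goes back at least to Gaposhkin [6], and the finite orthogonal system we use is Menshov's Hilbert matrix example, see [9]. Smooth kernels act as polynomial fits on small clusters, which is the flat limit of [4, 1]. Category arguments for divergence are classical, see [2]. To our knowledge, criterion (2), the scheduling construction behind its necessity, and rule (3) are new.

The construction uses two coordinates, and we do not determine whether (2) is necessary when $d=1$. It gives no counterexample with a density, and it concerns a fixed bandwidth. The results are asymptotic, and we report no experiments.

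### 3.2 Elements of the proof

**Error decomposition.** For $\tau>0$ consider the gradient flow and Tikhonov operators
$$G_\tau=I-e^{-\tau L},\qquad R_\tau=\tau L(I+\tau L)^{-1}.$$
When $\psi$ is smooth and $\psi(0)=0$, we identify $\psi(\tau L)f$ with $\tilde\psi(T)S^*f\in\mathcal H$, where $\tilde\psi(\sigma)=\psi(\tau\sigma)/\sigma$. Its values are then defined everywhere and are smooth in $\tau$. With $\tau=\gamma t$,
$$\hat w_t-f_\rho=(\hat w_t-G_\tau f_\rho)+(G_\tau f_\rho-R_\tau f_\rho)+(R_\tau f_\rho-f_\rho). \tag{4}$$
The first two terms always vanish in the limit. The third is deterministic and decides convergence.

**Main steps.**

**STEP 1 (Lemma B.1):** Bound the first term of (4) in $\mathcal H$, hence uniformly on $\Xi$.

**STEP 2 (Lemma B.2):** Show that the second term tends to zero almost everywhere, and that bounded factors in $\tau$ do not matter.

**STEP 3 (Proposition B.3):** Along a sparse set, compare $R_\tau f_\rho$ with a martingale.

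**STEP 4 (Lemma B.4):** From a set that is not sparse, extract times $\tau_0<\dots<\tau_N$ whose logarithms are either nearly equal or of different orders.

**STEP 5 (Proposition B.5):** In both cases, place points of vanishing mass so that a prescribed space of polynomials becomes learnable on a small cluster at time $\tau_j$. This is the central step.

**STEP 6 (Lemma B.6 and Proposition B.7):** Split one atom of a distribution into such a cluster, with large predictions on a sixteenth of its mass.

**STEP 7:** Conclude by Baire's theorem, and analyze rule (3) by chaining.

## Appendix A. Some Special Cases of Interest

**Stopping rules.** Let $d\ge2$. If a rule eventually takes all integer values, all values $2^j$, or all values $2^{2^j}$, its range is not sparse. So it is not pointwise consistent, however slowly it grows. Rounding any rule $t^*\ge2$ satisfying Assumption 2 down to a checkpoint gives a pointwise consistent rule. A sparse set meets only $O(\log^*t)$ dyadic intervals below $t$, where $\log^*$ is the iterated logarithm.

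**Binary classification.** Residual sets are dense, so in Theorem 3.1(2) we may take $1/2<f<1$ and labels in $\{-1,1\}$. The Bayes classifier is then constant and the label noise is below $1/4$ everywhere. Yet at almost every point the learned classifier changes its decision infinitely often.

**Tikhonov regularization.** Theorem 3.1 also holds for kernel ridge regression with parameter $1/\tau$, where $\tau=t^*(n)$. Indeed, with $\hat T=\frac1n\sum_ix_i\otimes x_i$, this estimator differs from $R_\tau f_\rho$ by $(\hat T+\tau^{-1})^{-1}\frac1n\sum_i\zeta_i(R_\tau f_\rho)$, in the notation of Section B.2. The concentration argument given there shows that the difference is almost surely $O(\tau\sqrt{\log n/n})$ in $\mathcal H$.

## Appendix B. Proofs

### B.1 Preliminary Results

**The Gaussian space** [16, Chapter 4], [18, Chapter 10]. The space $\mathcal H$ consists of the functions $u(\xi)=e^{-|\xi|^2/2}\sum_\alpha c_\alpha\xi^\alpha$ of finite norm, where
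$$\|u\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2=C_d\int|\mathcal Fu(\omega)|^2e^{|\omega|^2/2}\,d\omega \tag{5}$$
and $\mathcal F$ is the Fourier transform. A continuous square integrable function belongs to $\mathcal H$ if the last integral is finite. The norm is translation invariant. It dominates the supremum norm and the Lipschitz constant.

**Concentration** [12, Theorem 3.4]. Let $\zeta_1,\dots,\zeta_n$ be independent centered vectors in a separable Hilbert space, with $\|\zeta_i\|\le b$ and $\sum_i\mathbb E\|\zeta_i\|^2\le V$. Then
$$\mathbb P\Big(\max_{j\le n}\Big\|\sum_{i\le j}\zeta_i\Big\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2V+2ab/3}\Big). \tag{6}$$

**Polynomials** [13]. On a fixed compact interval, a polynomial of degree less than $k$ is bounded by $O(k)$ times its largest modulus at the $k$ Chebyshev nodes. By Markov's inequality, its derivative is bounded by $O(k^2)$ times its supremum norm.

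Finally, $R_\tau f$ minimizes $\|u-f\|_\mu^2+\|u\|^2_{\mathcal H}/\tau$ over $u\in\mathcal H$. Hence
$$(\forall w\in\mathcal H)\qquad\|R_\tau f-f\|_\mu^2+\tau^{-1}\|R_\tau f\|_{\mathcal H}^2\le\|w-f\|_\mu^2+\tau^{-1}\|w\|_{\mathcal H}^2 . \tag{7}$$

### B.2 Proof of STEP 1

**Lemma B.1.** *Under Assumption 1, almost surely, for all large $n$ and all $t\le\sqrt n$,*
$$\|\hat w_t-G_{\gamma t}f_\rho\|_{\mathcal H}\le7Mt\sqrt{\log n/n}.$$

*Proof.* Let $v_0=0$ and $v_{l+1}=v_l-\frac\gamma n(Tv_l-S^*f_\rho)$. By the spectral theorem, $\mathcal E(v_l)\le\mathcal E(0)\le M^2$ and $\|v_l\|_{\mathcal H}\le M\sqrt{l/n}$. Moreover,
$$\|v_{nt}-G_{\gamma t}f_\rho\|_{\mathcal H}\le M\sup_{0<\sigma\le1}\sigma^{-1/2}\big|(1-\gamma\sigma/n)^{nt}-e^{-\gamma t\sigma}\big|\le\frac{Mt}{2n}.$$
For deterministic $v$, let $\zeta_i(v)$ be $(y_i-\langle v,x_i\rangle)x_i$ minus its expectation. Set $\zeta_{k,i}=\zeta_i(v_{nk+i-1})$ and
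$$\Pi_i=\Big(I-\frac\gamma nx_n\otimes x_n\Big)\cdots\Big(I-\frac\gamma nx_{i+1}\otimes x_{i+1}\Big),\qquad\Pi_n=I .$$
Subtracting the two recursions over one epoch gives
$$\hat w_{k+1}-v_{n(k+1)}=\Pi_0(\hat w_k-v_{nk})+\frac\gamma n\sum_{i=1}^n\Pi_i\zeta_{k,i}.$$
We have $\|\Pi_i\|\le1$ and $\|\Pi_i-\Pi_{i+1}\|\le1/n$. Summation by parts therefore bounds the last term by $\frac2n\max_j\|\sum_{i\le j}\zeta_{k,i}\|$.

For fixed $k$ with $k+1\le\sqrt n$, the $\zeta_{k,i}$ are independent, and (6) applies with $V=nM^2$ and $b=4Mn^{1/4}$. For large $n$, the maximum exceeds $3M\sqrt{n\log n}$ with probability at most $2n^{-3}$. Take a union bound over $k$, apply the Borel–Cantelli lemma, and sum over the epochs. ∎

### B.3 Proof of STEP 2

**Lemma B.2.** *Let $f\in L^2(\mu)$. For $\mu$-almost every $\xi$, as $\tau\to+\infty$,*
$$G_\tau f(\xi)-R_\tau f(\xi)\to0\qquad\text{and}\qquad\sup_{\tau\le\tau'\le2\tau}|G_{\tau'}f(\xi)-G_\tau f(\xi)|\to0 .$$

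*Proof.* If $\psi(0)=0$, the spectral theorem gives
$$\int_{\mathbb R}\|\psi(e^vL)f\|_\mu^2\,dv\le\|f\|_\mu^2\int_0^\infty\psi(z)^2\,\frac{dz}z .$$
The last integral is finite for $\psi_0(z)=(1+z)^{-1}-e^{-z}$, for $z\psi_0'(z)$ and for $ze^{-z}$. By Fubini's theorem, for almost every $\xi$ the function $v\mapsto(G_{e^v}f-R_{e^v}f)(\xi)$ and its derivative are square integrable. It therefore tends to zero at infinity. Likewise, the derivative of $v\mapsto G_{e^v}f(\xi)$ is square integrable, and the second claim follows from the Cauchy–Schwarz inequality. ∎

### B.4 Proof of STEP 3

**Proposition B.3.** *Let $\mathcal T$ be infinite and sparse, let $\mu\in\mathcal M$, and let $f$ be bounded and measurable. Then $G_{\gamma t}f\to f$ $\mu$-almost everywhere as $t\to+\infty$ in $\mathcal T$.*

*Proof.* Choose one element of $\mathcal T$ in each dyadic interval that it meets, and list them as $t_1<t_2<\cdots$. By (2), $t_{i+B}>e^{t_i}$, so $t_{i+2B}>\exp(\exp t_i)$. Split $(\gamma t_i)$ into $2B$ subsequences according to $i$ modulo $2B$, and discard finitely many terms. By Lemma B.2, it suffices to prove that $R_{\tau_j}f\to f$ almost everywhere when
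$$\tau_1\ge2,\qquad\tau_{j+1}\ge\exp(\tau_j^4).$$
We may assume $|f|\le1$.

Let $h_j$ be the power of two in $]1/(2\tau_j),1/\tau_j]$. For $a\in[0,1]^d$, let $E_j$ be the conditional expectation in $L^2(\mu)$ with respect to the cells $a+h_j(k+[0,1[^d)$, $k\in\mathbb Z^d$. These partitions are nested. So $(E_jf)$ is a bounded martingale, and it converges to $f$ almost everywhere.

By (7) with $w=0$, the Lipschitz constant of $R_\tau\phi$ is at most $\sqrt\tau\|\phi\|_\mu$. Taking adjoints in $L^2(\mu)$,
$$\|R_{\tau_j}(I-E_j)\|=\|(I-E_j)R_{\tau_j}\|\le h_j\sqrt{d\tau_j}\le\sqrt{d/\tau_j}. \tag{8}$$

Next, regard $E_jf$ as a step function $s$ on $\mathbb R^d$, equal to zero on cells of measure zero. Fix a real Schwartz function $\chi$ with integral one and Fourier transform supported in the unit ball. Set
$$w(\xi)=\int s(\xi-v/\tau_j^2)\,\chi(v)\,dv .$$
Since $|s|\le1$ and $s$ is supported in a fixed bounded set, (5) gives $\|w\|_{\mathcal H}^2\le C\exp(\tau_j^4/2)$.

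If $a$ is uniformly distributed, the points $\xi$ and $\xi-v/\tau_j^2$ lie in different cells with probability at most $2\|v\|_1/\tau_j$. Thus $\int|w(\xi)-s(\xi)|\,da\le C/\tau_j$ for every $\xi$. As $w-s$ is uniformly bounded, (7) yields
$$\int_{[0,1]^d}\|(R_{\tau_{j+1}}-I)E_jf\|_\mu^2\,da\le C/\tau_j. \tag{9}$$
Fix $a$ for which the integrands in (9) have a finite sum over $j$, and write
$$R_{\tau_j}f-E_{j-1}f=(R_{\tau_j}-I)E_{j-1}f+R_{\tau_j}(E_j-E_{j-1})f+R_{\tau_j}(I-E_j)f .$$
The three terms are square summable in $L^2(\mu)$, respectively by the choice of $a$, by orthogonality of martingale increments, and by (8). Hence the left side tends to zero almost everywhere. ∎

### B.5 Proof of STEP 4

**Lemma B.4.** *Suppose that $\mathcal T$ is not sparse, and let $N\in\mathbb N^*$. There is a sequence of tuples $\tau_0<\dots<\tau_N$ in $\gamma\mathcal T$ along which $\tau_0\to+\infty$ and one of the following holds.*

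- *Type I: $\tau_j/\tau_{j-1}\to+\infty$ for $1\le j\le N$, and $\log\tau_N/\log\tau_0\to1$.*
- *Type II: $\log\tau_j/\log\tau_{j-1}\to+\infty$ for $1\le j\le N$, and $\log\tau_N=O(\tau_0)$.*

*Proof.* Let $q$ be a large integer. Windows $[t,e^t]$ with $t\le q$ meet boundedly many dyadic intervals. Hence, for some $t>q$, the set $\mathcal T\cap[t,e^t]$ contains $N^2(q^2+1)+1$ elements with consecutive ratios at least $q$. Multiply them by $\gamma$ and classify the resulting numbers $\tau$ by $\lfloor q\log\log\tau\rfloor$.

If some class has $N+1$ elements, they satisfy $\log\tau_N/\log\tau_0\le e^{1/q}$. Otherwise at least $N(q^2+1)+1$ classes are occupied. Taking one element from every $(q^2+1)$-th occupied class gives $\log\tau_j/\log\tau_{j-1}\ge e^q$ and $\log\tau_N\le t\le\tau_0/\gamma$. One of the two cases occurs for infinitely many $q$. ∎

### B.6 Proof of STEP 5

Let $d\ge2$ and suppose that the origin is interior to $\Xi$. Fix an integer $N\ge4$, a finite set $Z\subset\mathbb R$, a function $\theta\colon Z\to\mathbb R\setminus\{0\}$ and a finite set $A\subset\mathbb R^d\setminus\{0\}$. Limits are taken along a sequence given by Lemma B.4, whose index we omit. Implicit constants may depend on the fixed data.

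In this step and the next, $x$ and $y$ denote the first two coordinates of $\xi$, and $(x,y)$ stands for $(x,y,0,\dots,0)$. For $u\in\mathcal H$ define a power series $U$ by
$$u(x,y)-u(x,-y)=2y\,e^{-(x^2+y^2)/2}\,U(x,y^2).$$
By (5),
$$U(x,s)=\sum_{m,l\ge0}U_{ml}\,x^ms^l,\qquad|U_{ml}|\le\frac{\|u\|_{\mathcal H}}{\sqrt{m!\,l!}}. \tag{10}$$
Given $\varepsilon,\eta>0$ and a positive measure $\beta$, set
$$g_u(z)=\eta\,U\big(\varepsilon z,\eta^2\theta(z)^2\big)\quad(z\in Z),\qquad Q_j(u)=\int u^2d\beta+\frac{\|u\|_{\mathcal H}^2}{\tau_j}.$$
Let $\mathcal V_j$ be the space of polynomials of degree less than $N$ that vanish at $j+1,\dots,N$.

**Proposition B.5.** *There are $\varepsilon\to0$, $\eta\to0$ and finitely supported measures $\beta$ on $\Xi$, with $\beta(\Xi)\to0$ and $|y|/\eta\to+\infty$ uniformly on the support of $\beta$, such that the following hold for $1\le j\le N$.*

1. *If $Q_j(u)\le1$ along the sequence, the distance in $\mathbb R^Z$ from $g_u$ to $\mathcal V_j$ tends to zero.*
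2. *For every $g\in\mathcal V_j$ there are $u\in\mathcal H$, odd in $y$ and zero on $A$, with $g_u\to g$ on $Z$ and $Q_j(u)\to0$.*

*Proof.* We say that $\beta$ puts *weight $\omega$ at $(x,s)$* if it gives mass $\omega$ to each of the points $(x,\pm\sqrt s)$. In that case
$$Q_j(u)\le1\quad\Longrightarrow\quad U(x,s)=O\big((\omega s)^{-1/2}\big). \tag{11}$$
For a polynomial $P(x,s)$ define
$$[P](\xi)=y\,P(x,y^2)\,e^{-|\xi|^2/2}\prod_{\xi'\in A}\Big(1-\frac{|\xi|^2}{|\xi'|^2}\Big).$$
This function belongs to $\mathcal H$, is odd in $y$, and vanishes on $A$. It also vanishes at $(x,\pm\sqrt s)$ whenever $P(x,s)=0$. Moreover,
$$g_{[P]}(z)=(1+o(1))\,\eta\,P\big(\varepsilon z,\eta^2\theta(z)^2\big).$$
It suffices to prove claim 2 for $g$ in a basis of $\mathcal V_j$.

**Type I.** Set
$$D=\tau_N/\tau_0,\qquad\varepsilon=D^{-N-1},\qquad\eta=\varepsilon^{1-N}(\tau_0\tau_1)^{-1/4}.$$
Then $D\to+\infty$. Since $D=\tau_0^{o(1)}$, we have $\eta D^q\to0$ for every fixed $q$.

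The numbers $(\tau_{l-1}/\tau_{l+1})^{1/4}$ lie in $[D^{-1/4},1]$. So we can choose distinct integer multiples $s_1,\dots,s_{N-1}$ of $1/D$ with
$$(\tau_{l-1}/\tau_{l+1})^{1/4}\le s_l\le2(\tau_{l-1}/\tau_{l+1})^{1/4}.$$
Then $\sigma_i=\eta\,\varepsilon^{N-1}s_1\cdots s_{i-1}$ is within a constant factor of $(\tau_{i-1}\tau_i)^{-1/4}$, for $1\le i\le N$. Consequently
$$\sigma_i^2\tau_j\to+\infty\ \ (i\le j),\qquad\sigma_i^2\tau_j\to0\ \ (i>j),\qquad\sigma_i^2\tau_j=O(D). \tag{12}$$
Let $\beta$ put weight $\eta$ at each point of the triangular grid
$$\Gamma=\{(\varepsilon i,\varepsilon s_l):1\le l<i\le N\}.$$
Its mass is $O(\eta)$, and $|y|\ge\sqrt{\varepsilon/D}$ on its support, as required.

For $1\le i\le N$ define
$$p_i(z)=\prod_{i<i'\le N}(z-i'),\qquad B_i(x,s)=\prod_{i<i'\le N}(x-\varepsilon i')\prod_{l<i}(s-\varepsilon s_l).$$
The polynomials $p_1,\dots,p_j$ form a basis of $\mathcal V_j$. Each $B_i$ vanishes on $\Gamma$, its top degree part is $x^{N-i}s^{i-1}$, and
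$$\eta B_i\big(\varepsilon z,\eta^2\theta(z)^2\big)=(-1)^{i-1}\sigma_i\,p_i(z)\,(1+O(\eta)). \tag{13}$$

*Claim 2.* For $i\le j$ take $u=(-1)^{i-1}\sigma_i^{-1}[B_i]$. Then $g_u\to p_i$ by (13). Also, $u$ vanishes on the support of $\beta$ and $\|u\|_{\mathcal H}=O(1/\sigma_i)$. So $Q_j(u)\to0$ by (12).

*Claim 1.* Let $Q_j(u)\le1$, so that $\|u\|_{\mathcal H}\le\sqrt{\tau_j}$. For $x,s=O(\varepsilon)$, equation (10) gives
$$U=\sum_{i=1}^NU_{N-i,i-1}\,B_i+P+O(\varepsilon^N\sqrt{\tau_j}), \tag{14}$$
where $P$ has total degree at most $N-2$. Note that $\eta\varepsilon^N\sqrt{\tau_j}\le\varepsilon\sqrt D=D^{-N-1/2}$. Evaluating (14) on $\Gamma$ and using (11),
$$\eta\max_\Gamma|P|=O\big(\sqrt{\eta D/\varepsilon}+D^{-N-1/2}\big)=O(D^{-N-1/2}).$$
Expand $P(\varepsilon z,\varepsilon s)$ in the Newton basis $p_i(z)\prod_{l'<l}(s-s_{l'})$, $1\le l<i\le N$. The coefficient of index $(i,l)$ is the divided difference on $\{i,\dots,N\}\times\{s_1,\dots,s_l\}$, which involves only values of $P$ on $\Gamma$. Since the $s_l$ are $1/D$-separated, this coefficient is $O(D^N\max_\Gamma|P|)$. Thus $\eta P\to0$ for $x,s=O(\varepsilon)$.

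Combining this with (12), (13), (14) and $\eta\sqrt D\to0$, we obtain
$$g_u=\sum_{i\le j}(-1)^{i-1}\sigma_iU_{N-i,i-1}\,p_i+o(1).$$
The sum belongs to $\mathcal V_j$.

**Type II.** Fix $r\in\,]0,1]$ such that $\Xi$ contains the planar square $[-r,r]^2$. Set
$$\varepsilon=\tau_1^{-1/(8N)},\qquad\eta=\varepsilon^N,\qquad k=\lceil\log\tau_N\rceil .$$
For $1\le i\le N$, let $k_i$ be the least integer with $\log k_i!\ge\sqrt{\log\tau_{i-1}\log\tau_i}$. Eventually $k_i\le k$, and
$$\tau_{i-1}=(k_i!)^{o(1)},\qquad k_i!=\tau_i^{o(1)},\qquad\tau_N=(k!)^{o(1)},\qquad k=\varepsilon^{-o(1)}. \tag{15}$$
The last relation follows from $k=O(\tau_0)$ and $\tau_0=\tau_1^{o(1)}$. This is where the length of the window in (2) is used.

Let $C_m$ be the Chebyshev polynomial of degree $m$ for $[0,r^2]$, normalized by $C_m(0)=1$, and let $Y_m$ be its set of zeros. Then $|C_m|\le1$ on $[0,r^2]$, and $\min Y_m=r^2\sin^2(\pi/(4m))\ge r^2/(4m^2)$. Let $X_k$ be the set of $k$ Chebyshev nodes of $[-r,r]$. The measure $\beta$ is the sum of two parts:

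- weight $\eta$ at each point of $\{\varepsilon i\}\times Y_{k_i}$, for $1\le i\le N$;
- weight $\varepsilon^{4N-1}$ at each point of $X_k\times Y_k$.

The first part will enforce a zero at $i$ up to time $\tau_{i-1}$. The second will enforce degree less than $N$ up to time $\tau_N$. By (15), $\beta(\Xi)\to0$ and $|y|/\eta\ge r/(2k\eta)\to+\infty$ on the support.

*Claim 2.* The polynomials $\ell_i(z)=\prod_{i'\le N,\,i'\ne i}(z-i')$, $i\le j$, form a basis of $\mathcal V_j$. Take
$$u=\eta^{-1}\big[\ell_i(x/\varepsilon)\,C_{k_i}(s)\big].$$
Markov's inequality gives $C_{k_i}(\eta^2\theta(z)^2)\to1$, so $g_u\to\ell_i$. The function $u$ vanishes on the first part of $\beta$ and is $O(\varepsilon^{1-2N})$ on $[-r,r]^2$. Hence $\int u^2d\beta=O(k^2\varepsilon)\to0$.

The polynomial $e^{|\xi|^2/2}u$ has degree $2k_i+O(1)$, and the moduli of its coefficients sum to at most $\varepsilon^{-2N}e^{O(k_i)}$. By (5) and (15),
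$$\|u\|_{\mathcal H}^2\le\varepsilon^{-4N}(k_i!)^{O(1)}=\tau_1^{1/2}\tau_i^{o(1)}=o(\tau_j).$$

*Claim 1.* Let $Q_j(u)\le1$. Deleting from (10) the terms with $\max(m,l)\ge q$ changes $U$, and any fixed derivative of $U$, by $O(\sqrt{\tau_j}\,(q!)^{-1/4})$ on $[-r,r]\times[0,r^2]$. By (15), this is $o(1)$ for $q=k$, and also for $q=k_i$ when $i>j$.

By (11), $U=O(k\varepsilon^{1/2-2N})$ on $X_k\times Y_k$. Apply the polynomial inequalities of Section B.1, in each variable, to the truncation with $q=k$. This gives
$$|\partial_x^NU|+|\partial_sU|\le k^{O(1)}\varepsilon^{1/2-2N}\qquad\text{on }[-r,r]\times[0,r^2].$$
Let $g$ be the Taylor polynomial of degree $N-1$ at zero of $z\mapsto\eta U(\varepsilon z,0)$. For bounded $z$ and $0\le s=O(\eta^2)$,
$$|\eta U(\varepsilon z,s)-g(z)|\le\eta(\varepsilon^N+\eta^2)\,k^{O(1)}\varepsilon^{1/2-2N}\le\varepsilon^{1/2-o(1)}\to0. \tag{16}$$

Now let $i>j$. By (11), $U(\varepsilon i,\cdot)=O(k\eta^{-1/2})$ on $Y_{k_i}$. The truncation with $q=k_i$ then gives $\eta U(\varepsilon i,0)=O(k^2\eta^{1/2})\to0$. By (16), $g(i)\to0$. Subtracting $\sum_{i>j}g(i)\ell_i/\ell_i(i)$ from $g$ gives an element of $\mathcal V_j$, and by (16) it is within $o(1)$ of $g_u$ on $Z$. ∎

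### B.7 Proof of STEP 6

We now choose $Z$ and $\theta$. For $z\in\mathbb Z+\frac12$ and $1\le i\le N$, set
$$c_i(z)=\frac1{\pi(z-i)},\qquad F=\sum_{i=1}^Nc_i,\qquad b(z)=\big(F(z)^2+\mathbf 1_{[1,N+1]}(z)\big)^{1/2}.$$
Outside $[1,N+1]$ the $c_i$ have a common sign, so $b>0$ everywhere. For a finite set $Z\subset\mathbb Z+\frac12$, let $\lambda(z)=b(z)^2/\sum_Zb^2$. Let $P_j$ be the orthogonal projection of $\ell^2(Z)$ onto the span of $c_1,\dots,c_j$.

**Lemma B.6.** *For every $N\ge4$ there is a finite $Z$ such that*
$$\lambda\Big\{z\in Z:\max_{j\le N}\frac{P_jF(z)}{b(z)}\ge\frac18\log\frac N2\Big\}\ge\frac18 .$$

*Proof.* The $c_i$ are orthonormal in $\ell^2(\mathbb Z+\frac12)$, by partial fractions and $\sum_z z^{-2}=\pi^2$. Hence $\sum F^2=N$ and $\sum b^2=2N$. As $Z$ increases to $\mathbb Z+\frac12$, the Gram matrix of the $c_i$ on $Z$ tends to the identity. Therefore
$$P_jF(j+\tfrac12)\to\sum_{i\le j}c_i(j+\tfrac12)\ge\frac{\log j}\pi .$$
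At most $N/4$ points have $|F|>2$. So at least $N/4$ integers $j\in[N/2,N]$ satisfy $1\le b(j+\frac12)\le\sqrt5$. Each corresponding point has $\lambda$-mass at least $1/(2N)$. Since $\pi\sqrt5<8$, any large enough $Z$ works. ∎

We write $R^\mu_\tau$ to display the dependence on $\mu$. For $c>0$ and an open set $O$, define
$$\Lambda_c(\mu,f;O)=\mu\Big\{\xi\in O:\sup_{\tau\in\gamma\mathcal T}R^\mu_\tau f(\xi)>c\Big\}.$$

**Proposition B.7.** *Let $d\ge2$ and suppose that $\mathcal T$ is not sparse. Let $\nu\in\mathcal M$ be finitely supported, with an atom of mass $p$ at the center of an open ball $O\subset\Xi$. Let $f\in C(\Xi)$ and $a,c>0$. There is a sequence of pairs $(\nu',f')\in\mathcal M\times C(\Xi)$, with $\nu'$ finitely supported, such that:*

1. *$f'-f$ vanishes outside $O$, and $\|f'-f\|_\infty\le a$;*
2. *$\nu'\to\nu$ and $f'\nu'\to f\nu$ weakly, and $\liminf\nu'\{\xi\}\ge\nu\{\xi\}$ for every other atom $\xi$ of $\nu$;*
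3. *$\liminf\Lambda_c(\nu',f';O)\ge p/16$.*

*Proof.* Translate the atom to the origin, and let $A$ be the set of other atoms. Choose $N\ge4$ with $\frac a8\log\frac N2>c+\|f\|_\infty$, and take $Z$ from Lemma B.6. Set
$$W(z)=\prod_{i=1}^N(z-i),\qquad\theta(z)=\frac1{b(z)W(z)}.$$
By partial fractions, $\{g/W:g\in\mathcal V_j\}$ is the span of $c_1,\dots,c_j$.

Take $\varepsilon,\eta,\beta$ from Proposition B.5. Let $\xi_z^\pm=(\varepsilon z,\pm\eta\theta(z))$, and define
$$\nu'=\frac1{1+\beta(\Xi)}\Big(\nu|_A+\frac p2\sum_{z\in Z}\lambda(z)\big(\delta_{\xi_z^+}+\delta_{\xi_z^-}\big)+\beta\Big).$$
Eventually the points $\xi_z^\pm$ lie in $O$ and avoid both $A$ and the support of $\beta$. So there is a continuous $\phi$, with $|\phi|\le1$, that vanishes outside $O$, on $A$ and on the support of $\beta$, and satisfies $\phi(\xi_z^\pm)=\pm F(z)/b(z)$. Set $f'=f+a\phi$. Properties 1 and 2 hold, because the cluster shrinks to the origin and $\phi$ has mean zero on it.

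Fix $j$. For $u\in\mathcal H$ write $u(\xi_z^\pm)=e_u(z)\pm o_u(z)$. Then
$$b(z)\,o_u(z)=e^{-|\xi_z^+|^2/2}\,g_u(z)/W(z). \tag{17}$$
With $p'=p/\sum_Zb^2$, the function $\bar u=R^{\nu'}_{\tau_j}\phi$ minimizes
$$J(u)=p'\|b\,o_u-F\|^2_{\ell^2(Z)}+p'\|b\,e_u\|^2_{\ell^2(Z)}+\int_Au^2d\nu+\int u^2d\beta+\frac{1+\beta(\Xi)}{\tau_j}\|u\|_{\mathcal H}^2 .$$
Since $J(\bar u)\le J(0)\le1$, the vectors $b\,o_{\bar u}$ are bounded and $Q_j(\bar u)\le1$. By (17) and Proposition B.5(1), their limit points lie in the range of $P_j$. Proposition B.5(2) supplies competitors showing that
$$\limsup J(\bar u)\le p'\|P_jF-F\|^2_{\ell^2(Z)}.$$
As $P_jF$ is the unique point of that range nearest to $F$, we get $b\,o_{\bar u}\to P_jF$ and $e_{\bar u}\to0$.

By (7) and the density of $\mathcal H$ in $C(\Xi)$, we also have $\|R^{\nu'}_{\tau_j}f-f\|_{\nu'}\to0$. The masses of the points $\xi_z^+$ are bounded below, so by linearity
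$$R^{\nu'}_{\tau_j}f'(\xi_z^+)\to f(0)+a\,\frac{P_jF(z)}{b(z)}\qquad(z\in Z,\ 1\le j\le N).$$
The mass of $\xi_z^+$ tends to $p\lambda(z)/2$. Property 3 now follows from Lemma B.6 and the choice of $N$. ∎

### B.8 STEP 7: proof of the main results

**Proof of Theorem 3.1.** (1): Combine Lemma B.1 and Proposition B.3.

(2): We first show that $\Lambda_c(\cdot,\cdot\,;O)$ is lower semicontinuous, even under the convergence in Proposition B.7. Suppose that $\mu'\to\mu$ and $f'\mu'\to f\mu$ weakly, with $f'$ uniformly bounded. We have
$$R^{\mu'}_\tau f'=\Big(\int\Phi\otimes\Phi\,d\mu'+\tau^{-1}\Big)^{-1}\int f'\,\Phi\,d\mu' .$$
Both integrals converge in norm, since $\Phi$ is continuous on a compact set. So $R^{\mu'}_\tau f'\to R^\mu_\tau f$ uniformly, for each fixed $\tau$. For a finite set $\mathcal T_0\subset\gamma\mathcal T$ and $\delta>0$, the portmanteau theorem gives
$$\liminf\Lambda_c(\mu',f';O)\ge\mu\Big\{\xi\in O:\max_{\tau\in\mathcal T_0}R_\tau^\mu f(\xi)>c+\delta\Big\}.$$
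Taking the supremum over $\mathcal T_0$ and $\delta$,
$$\liminf\Lambda_c(\mu',f';O)\ge\Lambda_c(\mu,f;O). \tag{18}$$

In particular, $\Lambda_c=\Lambda_c(\cdot,\cdot\,;\mathbb R^d)$ is lower semicontinuous on the completely metrizable space $\mathcal M\times C(\Xi)$. By Baire's theorem, its continuity points form a residual set. We claim that $\Lambda_c=1$ at each continuity point $(\mu,f)$.

Given $\delta>0$, choose an open neighborhood $\mathcal U$ of $\mu$ and $a>0$ such that $\Lambda_c$ oscillates by at most $\delta$ on
$$\mathcal U\times\{f':\|f'-f\|_\infty\le a\}. \tag{19}$$
Pick $\nu\in\mathcal U$ with finite support in the interior of $\Xi$, and disjoint open balls in $\Xi$ centered at its atoms. The atoms at which $\sup_{\tau\in\gamma\mathcal T}R_\tau^\nu f\le c$ have total mass $1-\Lambda_c(\nu,f)$.

Apply Proposition B.7 to these atoms one after another, each time starting from the pair just constructed. By (18) and property 2, going far enough along each sequence ensures that the measure stays in $\mathcal U$, that the contributions of the other balls to $\Lambda_c$ decrease arbitrarily little, and that the remaining atoms lose arbitrarily little mass. Since the balls are disjoint, the final pair $(\nu',f')$ lies in the set (19). It satisfies
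$$\Lambda_c(\nu',f')\ge\Lambda_c(\nu,f)+\frac{1-\Lambda_c(\nu,f)}{16}-\delta .$$
Hence $1-\Lambda_c(\nu,f)\le32\delta$, and so $1-\Lambda_c(\mu,f)\le33\delta$. This proves the claim.

Intersect these residual sets over $c\in\mathbb N^*$, and with their images under $(\mu,f)\mapsto(\mu,-f)$. For every pair in the intersection,
$$\sup_{\tau\in\gamma\mathcal T}R_\tau^\mu f=+\infty\quad\text{and}\quad\inf_{\tau\in\gamma\mathcal T}R_\tau^\mu f=-\infty\qquad\text{$\mu$-almost everywhere.}$$
The statement follows from (4) and Lemmas B.1 and B.2. ∎

**Proof of Corollary 3.2.** Fix integers $q\ge2/c$ and $B\ge1$. For large $n$ we have $n^c\le t^*(n)\le n$, and hence $t^*(n^q)\ge t^*(n)^2$. Set $t=t^*(n)$. For large $n$, the $B+1$ numbers $t^*(n^{q^i})$, $0\le i\le B$, lie in distinct dyadic intervals and belong to $[t,t^{q^B/c}]\subset[t,e^t]$. So the range of $t^*$ is not sparse. ∎

**Proof of Theorem 3.3.** Set $\delta_j=(\log_2m_j)^{-2}$ and, for $t\ge m_j$,
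$$\Delta_j(t)=\|(G_{\gamma t}-G_{\gamma m_j})f_\rho\|_\mu .$$
This is nondecreasing in $t$ and at most $M$. Let $j=j(n)$ be such that $m(n)=m_j$.

The statistic in (3) equals $\langle\hat Tw,w\rangle_{\mathcal H}$, with $w=\hat w_{t^*(n)}-\hat w_{m(n)}$. Applying (6) in the space of Hilbert–Schmidt operators gives $\|\hat T-T\|=O(\sqrt{\log n/n})$ almost surely. Since $\|G_\tau f_\rho\|_{\mathcal H}\le M\sqrt\tau$, Lemma B.1 gives $\|w\|_{\mathcal H}^2=O(t^*(n))$. Using that lemma again, almost surely
$$\langle\hat Tw,w\rangle_{\mathcal H}=\Delta_j(t^*(n))^2+O\big(n^{\alpha-1/2}\sqrt{\log n}\big)=\Delta_j(t^*(n))^2+o(\delta_j^2), \tag{20}$$
because $\delta_j\ge(\log_2n)^{-2}$ for large $n$.

(1): The set of checkpoints is sparse, so $G_{\gamma m_j}f_\rho\to f_\rho$ almost everywhere by Proposition B.3. Let $l_j$ be the largest integer $l\in[0,m_j]$ with $\Delta_j(2^lm_j)\le2\delta_j$, and set
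$$H_j=\max_{0\le l\le l_j}\big|(G_{\gamma2^lm_j}-G_{\gamma m_j})f_\rho\big| .$$
We bound $H_j$ by the Rademacher–Menshov argument. The increments of $l\mapsto G_{\gamma2^lm_j}$ are nonnegative functions of $L$. Hence, over nonoverlapping subintervals of $[0,l_j]$, the squared norms of these increments applied to $f_\rho$ sum to at most $4\delta_j^2$.

Every interval $[0,l]$ with $l\le l_j$ is a union of intervals $[i2^q,(i+1)2^q]$, with at most one for each $q\in\{0,\dots,\log_2m_j\}$. For fixed $q$, the pointwise maximum of the moduli of the corresponding increments has norm at most $2\delta_j$. Therefore
$$\|H_j\|_\mu\le2\delta_j(1+\log_2m_j).$$
The right side is summable, so $H_j\to0$ almost everywhere.

If $n$ is large and the test in (3) accepts, then $\Delta_j(t^*(n))\le2\delta_j$ by (20). Since $t^*(n)<2^{m_j}$, it follows that $\hat t(n)\in[2^lm_j,2^{l+1}m_j[$ for some $l\le l_j$. If the test rejects, the same holds with $l=0$. By Lemma B.2, for almost every $\xi$,
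$$|G_{\gamma\hat t(n)}f_\rho(\xi)-G_{\gamma m_j}f_\rho(\xi)|\le H_j(\xi)+o(1)\to0 .$$
Lemma B.1 holds simultaneously for all $t\le\sqrt n$, and so it gives $\hat w_{\hat t(n)}(\xi)\to f_\rho(\xi)$.

(2): If $f_\rho=L^rg$, then for every $t\ge m_j$
$$\Delta_j(t)\le\|e^{-\gamma m_jL}L^rg\|_\mu\le\Big(\frac r{\gamma m_j}\Big)^r\|g\|_\mu=o(\delta_j).$$
By (20), the test accepts for all large $n$. ∎

## References

[1] S. Barthelmé, P.-O. Amblard, N. Tremblay, and K. Usevich. Gaussian process regression in the flat limit. *arXiv:2201.01074*, 2022.

[2] A. del Junco and J. Rosenblatt. Counterexamples in ergodic theory and number theory. *Math. Ann.*, 245, 1979.

[3] L. Devroye. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, 9, 1981.

[4] T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.

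[5] S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.*, 21, 2020.

[6] V. F. Gaposhkin. Criteria for the strong law of large numbers for some classes of second-order stationary processes and homogeneous random fields. *Theory Probab. Appl.*, 22, 1977.

[7] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[8] R. L. Jones, R. Kaufman, J. Rosenblatt, and M. Wierdl. Oscillation in ergodic theory. *Ergodic Theory Dynam. Systems*, 18, 1998.

[9] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[10] J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *J. Mach. Learn. Res.*, 18, 2017.

[11] L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. In *NeurIPS*, 2018.

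[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

[13] T. J. Rivlin. *Chebyshev Polynomials*. Wiley, second edition, 1990.

[14] L. Rosasco and S. Villa. Learning with incremental iterative regularization. In *NIPS*, 2015. *arXiv:1405.0042*.

[15] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[16] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[17] E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. *arXiv:0912.1479*, 2009.

[18] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[19] Uniform convergence for Gaussian kernel ridge regression. *arXiv:2508.11274*, 2025.
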